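\documentclass[11pt]{amsart}
\usepackage{amsmath,amssymb,fullpage,hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{rhp}[theorem]{Riemann-Hilbert problem}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\ee}{\mathrm{e}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\wh}{\widehat}
\newcommand{\wt}{\widetilde}
\DeclareMathOperator{\diag}{diag}
\numberwithin{equation}{section}

\title[Calogero-Painlev\'e asymptotics without special functions]{On two families of solutions of the $\beta=6$ Calogero-Painlev\'e system: asymptotics without special functions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\keywords{Calogero-Painlev\'e systems, Riemann-Hilbert problems, Stokes data, asymptotic analysis.}

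\begin{document}

\begin{abstract}
The three-particle Calogero-Painlev\'e system attached to the $\beta=6$ Tracy-Widom distribution is associated with a $6\times6$ Riemann-Hilbert problem. A. Its and A. Prokhorov found the asymptotics of the particles as $t\to\infty$ for one family of Stokes data, and as $t\to-\infty$ for another. They used the nonlinear steepest descent method with parabolic cylinder, Bessel, Airy and confluent hypergeometric parametrices. We give a short proof of these asymptotics, and of meromorphic solvability for both families, with no special functions and no model problems. One solution with the required expansion is taken from the theory of ordinary differential equations. An estimate of its $\Psi$-function, accurate only up to a factor $\exp o(|t|^{3/2})$, places its Stokes data in the family and then carries the expansion over to the other data. We also give Stokes data outside the two families for which the problem is never solvable, so the solvability assertion of the theorem does not hold for arbitrary data.
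\end{abstract}

\maketitle
\tableofcontents

\section{Introduction and Main Result}

\subsection{Calogero-Painlev\'e system}
We study three interacting particles with complex positions $x_k(t)$, governed by
\begin{equation}\label{CP}
x_k''=2x_k^3+tx_k+\theta-\frac29\sum_{j\ne k}\frac1{(x_k-x_j)^3},\qquad \theta=-\frac16,\quad k=1,2,3.
\end{equation}
This is a case of the many-particle Painlev\'e II equation of K. Takasaki \cite{Tak}.

\subsection{Beta-ensembles and earlier work}
A. Bloemendal and B. Vir\'ag \cite{BV} characterized the Tracy-Widom distribution $F_\beta$ by a linear PDE. For even $\beta$, I. Rumanov \cite{Rum} related this PDE to a system of $\beta/2$ particles, which for $\beta=6$ is \eqref{CP}; see also \cite{GIKM}. M. Bertola, M. Cafasso and V. Rubtsov \cite{BCR} gave the Lax pair of these systems and described its Stokes data. A. Its and A. Prokhorov \cite{IP} then analyzed the Riemann-Hilbert problem of \eqref{CP} for two families of data. Their Theorem 1.9 is the subject of this paper.

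Recently, D. Wang and S.-X. Xu \cite{WX} treated one explicit choice of data for every even $\beta\ge6$. They proved solvability for all real $t$, identified the resulting distribution with $F_\beta$, and found its tails; they also discuss related work of Sheng, Xu and Zhao. Their asymptotic analysis uses the same four types of local parametrices as \cite{IP}. The tails of $F_\beta$ for all $\beta>0$ were obtained by X. Duan \cite{Duan} by probabilistic methods. Here we consider only the particles, and make no claim about $F_6$ or about solvability at every real $t$.

\subsection{The setting of the asymptotic problem}
Three kinds of behavior occur. As $t\to\infty$,
\begin{equation}\label{asP}
x_1=\frac1{6t}+\frac8{27t^{5/2}}+O(t^{-4}),\qquad
x_{2,3}=\pm\frac{\ii}{\sqrt2\,t^{1/4}}+\frac1{6t}+O(t^{-7/4}).
\end{equation}
As $t\to-\infty$, there are the two regimes
\begin{align}
x_1&=-\sqrt{\frac{|t|}2}+\frac{13}{36t}+O(|t|^{-5/2}),&
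x_{2,3}&=-\sqrt{\frac{|t|}2}\pm\frac{\ii}{2^{3/4}|t|^{1/4}}+\frac4{9t}+O(|t|^{-7/4}),\label{asM1}\\
x_1&=\sqrt{\frac{|t|}2}-\frac{19}{36t}+O(|t|^{-5/2}),&
x_{2,3}&=\sqrt{\frac{|t|}2}\pm\frac{\ii}{2^{3/4}|t|^{1/4}}-\frac{11}{18t}+O(|t|^{-7/4}).\label{asM2}
\end{align}
The problem is to derive these formulae from the Stokes data.

\subsection{The Riemann-Hilbert representation and the theorem}
A $3\times3$ matrix $K$ acts on $\mathbb C^6$ as $I_2\otimes K$, and a Pauli matrix $\sigma_j$ acts as $\sigma_j\otimes I_3$. Put
\[
\Lambda=\diag\Bigl(\frac13,\frac13,-\frac23\Bigr),\quad \omega=\ee^{\ii\pi/3},\quad
Q=\ee^{\ii\pi\Lambda}=\diag(\omega,\omega,-\omega),\quad \Theta=\frac{\ii}2\Bigl(\frac{z^3}3+tz\Bigr).
\]
Given $3\times3$ matrices $A,B,C$, define the $6$-periodic sequence
\[
S_1=\begin{pmatrix}I&A\\0&I\end{pmatrix},\quad
S_2=\begin{pmatrix}I&0\\B&I\end{pmatrix},\quad
S_3=\begin{pmatrix}I&C\\0&I\end{pmatrix},\quad
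S_{k+3}=\sigma_1QS_kQ^{-1}\sigma_1 .
\]
Let $G=S_1S_2S_3\sigma_1Q^{-1}$, so that $G^2=\ee^{-2\pi\ii/3}S_1\cdots S_6$. We call the data $(A,B,C,E)$ \emph{admissible} if
\begin{equation}\label{adm}
G^2=E^{-1}\ee^{-\ii\pi\sigma_3/3}E,\qquad G-G^{-1}=-\ii I .
\end{equation}
The first equation is the cyclic condition of \cite{IP}. The second is a compact form of the algebraic relations imposed on $A,B,C$ there; see Section \ref{sec:alg}.\footnote{We list it separately because changing the signs of $A,B,C$ preserves the cyclic condition but reverses the sign in the second equation.}

\begin{rhp}\label{RHP}
Orient $\mathbb R_-$ and the rays $\Gamma_k=\{\arg z=(2k-1)\pi/6\}$ away from $0$. Find a $6\times6$ matrix function $\Psi$, holomorphic off these rays, such that
\begin{itemize}
\item $\Psi_+=\Psi_-S_k$ on $\Gamma_k$, and $\Psi_+=\ee^{-2\pi\ii/3}\Psi_-$ on $\mathbb R_-$;
\item $\Psi(z)=(I+m_1/z+O(z^{-2}))z^\Lambda\ee^{\Theta\sigma_3}$ as $z\to\infty$;
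\item $\Psi(z)E^{-1}z^{-\sigma_3/6}$ extends holomorphically from $|\arg z|<\pi/6$ to $z=0$.
\end{itemize}
\end{rhp}

Let $q_0(t)$ be $-\ii$ times the upper right $3\times3$ block of $m_1$. The two families are described by the shapes
\begin{align}
&A\text{ and }C\text{ are lower triangular},\qquad b_{13}=0;\label{shM}\\
&a_{31}=c_{31}=0,\qquad B\text{ is strictly upper triangular}.\label{shP}
\end{align}

\begin{theorem}\label{main}
Let the data be admissible.
\begin{enumerate}
\item If Riemann-Hilbert problem \ref{RHP} is solvable for one value of $t$, then $\Psi(z,t)$ and $q_0(t)$ exist as meromorphic functions of $t\in\mathbb C$. This is the case for all data in \textup{(2)} and \textup{(3)}.
\item Suppose that \eqref{shM} holds, $b_{12}=b_{23}=1$ and $a_{33}\in\{\ii,\ee^{-5\pi\ii/6}\}$. Then the problem is solvable for all large negative $t$, and the eigenvalues of $q_0$ solve \eqref{CP}. Up to permutation, they satisfy \eqref{asM1} if $a_{33}=\ii$, and \eqref{asM2} if $a_{33}=\ee^{-5\pi\ii/6}$.
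\item Suppose that \eqref{shP} holds and $b_{12}=b_{23}=1$. Then the problem is solvable for all large positive $t$, and the eigenvalues of $q_0$ solve \eqref{CP}. Up to permutation, they satisfy \eqref{asP}.
\end{enumerate}
\end{theorem}

The explicit four-parameter formulae of \cite{IP} parametrize the admissible data of these two shapes, so (2) and (3) contain the corresponding parts of \cite[Theorem 1.9]{IP} in full. We shall not need those formulae. For the data of \cite[Corollary 1.10]{IP}, which have both shapes, we recover the connection formula.

\begin{corollary}
Admissible data with both shapes, $b_{12}=b_{23}=1$ and $a_{33}=\ii$ give a meromorphic matrix $q_0(t)$ whose eigenvalues satisfy \eqref{asM1} as $t\to-\infty$ and \eqref{asP} as $t\to\infty$, up to permutation.
\end{corollary}

\begin{remark}
In \cite{IP}, assertion (1) is worded for arbitrary data, although solvability is established there for the two families only. For arbitrary data it is false. Appendix \ref{app} gives admissible data for which there is no solution at any $t$. This is why (1) carries a hypothesis.
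\end{remark}

The proof starts from the particles. In each regime we take one \emph{reference solution} of \eqref{CP} with the desired expansion, and bound its $\Psi$-function by Gronwall's inequality. We allow a loss of $\exp o(|t|^{3/2})$, and at this accuracy turning points need no local analysis. Since the Stokes matrices do not depend on $t$, the bound forces the shape \eqref{shM} or \eqref{shP}. The algebraic relations then fix their leading entries; at $-\infty$, Liouville's theorem and the maximum principle remove the remaining ambiguity. Finally, by the same bound, all data with these leading entries give an exponentially small perturbation of the reference solution. Thus one estimate replaces the opening of lenses, the global and local parametrices, and their matching, in all three regimes.

Several ingredients are borrowed. The phase functions, and conjugation by an exponentially large diagonal matrix, come from \cite{IP}. Reading Stokes data off a solution with known asymptotics is the direct isomonodromy method \cite{IN}. An exact $\Psi$-function serves as the background of an exponentially small perturbation in the work of Its and Kapaev \cite{IK} on scalar Painlev\'e II. The computations of Sections \ref{sec:lax} and \ref{sec:dir} are standard; compare \cite{BCR} and \cite[Section 2]{WX}. What we add is the observation that logarithmic accuracy is enough.

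\subsection{Plan of the paper}
Sections \ref{sec:lax} and \ref{sec:rh} set up the Lax pair and its monodromy theory. Section \ref{sec:ref} contains the reference solutions, the estimate and the perturbation argument. Parts (3) and (2) of the theorem are deduced in Sections \ref{sec:plus} and \ref{sec:minus}. We quote four classical facts, labeled (F1)--(F4) and stated where they are first used.

\section{Lax pair of the Calogero-Painlev\'e system}\label{sec:lax}

\subsection{Matrix Painlev\'e equation}
The Lax pair of \cite{BCR} is $\Psi_z=U\Psi$, $\Psi_t=V\Psi$, where
\begin{equation}\label{lax}
U=\ii\Bigl(\frac{z^2+t}2+q^2\Bigr)\sigma_3+\Bigl(zq-\frac\theta z\Bigr)\sigma_1+p\sigma_2,\qquad
V=\frac{\ii z}2\sigma_3+q\sigma_1,
\end{equation}
and $q,p$ are $3\times3$ matrices. It is compatible exactly when
\begin{equation}\label{PII}
q'=p,\qquad p'=2q^3+tq+\theta .
\end{equation}
These equations preserve $[q,p]$ and imply
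\begin{equation}\label{H}
H'=-q^2-[[q,p],q^2],\qquad\text{where } H=p^2-q^4-tq^2-2\theta q .
\end{equation}

\begin{lemma}\label{lem:T}
There is a matrix $T=I-q\sigma_2/z+\dots$, polynomial in $1/z,q,p,t$, with $T(-z)=\sigma_1T(z)\sigma_1$ and
\begin{equation}\label{T}
T^{-1}(UT-T_z)=\Theta_z\sigma_3+\frac{[q,p]}z-\frac{\ii H\sigma_3}{z^2}+O(z^{-3}).
\end{equation}
If $q=O(\sqrt s)$ and $p,t=O(s)$ with $s\ge1$, then for large $|z|/\sqrt s$ we have $T=I+O(\sqrt s/z)$, and the remainder in \eqref{T} is $O(s^{5/2}z^{-3})$.
\end{lemma}

\begin{proof}
Write $U=a\sigma_3+b\sigma_1+p\sigma_2$ and take $T=\left(\begin{smallmatrix}I&f(-z)\\f(z)&I\end{smallmatrix}\right)$ with $f=\sum_{j=1}^4f_jz^{-j}$. The condition
\[
f_z+af+fa+f(b-\ii p)f-b-\ii p=O(z^{-3})
\]
determines the $f_j$ successively, and $f_1=-\ii q$, $f_2=p$, $f_3=\ii(q^3+tq+\theta)$. Up to $O(z^{-3})$, the first block column on the left of \eqref{T} is then $(a+(b-\ii p)f,\,0)^T$, which expands as claimed. The second follows from $U(-z)=-\sigma_1U(z)\sigma_1$. For the last assertion, give $q,p,t$ the weights $1,2,2$. Then $f_j$ has weight at most $j$. The remainder multiplied by $T$ is a polynomial in $1/z$ whose $j$th coefficient has weight at most $j+2$.
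\end{proof}

For a $3\times3$ matrix $n$ and $N=I+\ii n\sigma_3/z$ we have
\begin{equation}\label{N}
\Bigl(\frac\Lambda z-\frac{\ii H\sigma_3}{z^2}\Bigr)N-N_z-N\frac\Lambda z
=\frac{\ii\,(n+[\Lambda,n]-H)\sigma_3}{z^2}+\frac{Hn}{z^3}.
\end{equation}
We shall therefore work with triples $(q,p,n)$ satisfying \eqref{PII} and
\begin{equation}\label{qpn}
[q,p]=\Lambda,\qquad n+[\Lambda,n]=H,\qquad n'=-q^2 .
\end{equation}
The middle equation can be solved for $n$ only if $H_{31}=H_{32}=0$. This resonance condition appears in \cite[Section 2.4]{WX}, and in particle coordinates in \cite{Rum}.

\subsection{Calogero-Painlev\'e system of equations}\label{sec:part}
Let $\one=(1,1,1)$ and $X=\diag(x_k)$. Define $Y$ and $F$ by
\[
Y_{kk}=x_k',\quad Y_{jk}=-\frac1{3(x_j-x_k)},\quad F_{jk}=\frac1{3(x_j-x_k)^2}\quad(j\ne k),\quad F_{kk}=-\sum_{j\ne k}F_{jk}.
\]
Then $[X,Y]=(I-\one^T\one)/3$, $F=F^T$ and $\one F=0$. As in \cite{Mos,BCR}, system \eqref{CP} can be written as
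\[
X'=Y+[X,F],\qquad Y'=2X^3+tX+\theta+[Y,F].
\]
Hence every solution of \eqref{CP} gives a solution of \eqref{PII},
\begin{equation}\label{O}
q=\cO X\cO^{-1},\qquad p=\cO Y\cO^{-1},\qquad\text{where }\cO'=\cO F .
\end{equation}

Conversely, let $(q,p)$ solve \eqref{PII} with $[q,p]=\Lambda$, and let $q$ have simple eigenvalues $x_k$. In an eigenbasis of $q$, the rank one matrix $I/3-[q,p]$ has diagonal entries $1/3$. Hence $p_{jk}p_{kj}=-\frac19(x_j-x_k)^{-2}$. The perturbation formula $x_k''=(q'')_{kk}+2\sum_{j\ne k}p_{kj}p_{jk}/(x_k-x_j)$ then gives \eqref{CP}.

\section{Riemann-Hilbert problem}\label{sec:rh}

\subsection{Direct and inverse problems}\label{sec:dir}
By Liouville's theorem, a solution of Riemann-Hilbert problem \ref{RHP} has determinant $1$ and is unique. Let $\Psi_1$ be its continuation from $|\arg z|<\pi/6$ to the universal cover of $\mathbb C\setminus\{0\}$, and set $\Psi_{k+1}=\Psi_kS_k$ for $k\in\mathbb Z$. Then $\Psi_k$ has the prescribed asymptotics between $\Gamma_{k-1}$ and $\Gamma_k$. We may assume that $\det E=1$.

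Replace $\Psi$ by $\Psi\ee^{-\Theta\sigma_3}z^{-\Lambda}$ for $|z|>1$ and by $\Psi_1E^{-1}z^{-\sigma_3/6}$ for $|z|<1$. The result is a \emph{regular} problem: it is normalized to $I$ at infinity, and its jumps are piecewise analytic, have determinant $1$, tend to $I$ exponentially at infinity, and have cyclic product $I$ at each node. The analytic Fredholm theorem gives the following alternative \cite{Zhou}, \cite[Chapter 3]{FIKN}.

\smallskip
\noindent\textbf{(F1)} \emph{A regular problem with jumps entire in $t$ is solvable either for no $t$, or for all $t$ outside a discrete set. In the second case the solution and the coefficients of its full expansion at infinity are meromorphic in $t$, with poles only in that set.}
\smallskip

This proves the first sentence of Theorem \ref{main}(1). The second will follow from (2) and (3). For the direct problem we use the existence of canonical solutions \cite{Sib,BJL}.

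\smallskip
\noindent\textbf{(F2)} \emph{Suppose that $\Psi_z=U\Psi$ has a formal solution $(I+m_1/z+\dots)z^\Lambda\ee^{\Theta\sigma_3}$, with all coefficients holomorphic in $t$. Then for each $k$ there is a unique solution $\Psi_k$ with this expansion in $|\arg z-(k-1)\pi/3|<\pi/3$. It is holomorphic in $t$, and the expansion is locally uniform in $t$.}

\begin{lemma}\label{lem:RH}
\textup{(a)} Suppose that the problem with admissible data is solvable on an open set of $t$. Then $\Psi$ satisfies \eqref{lax} with $q=q_0$, $p=q_0'$ and $[q,p]=\Lambda$. Moreover,
\begin{equation}\label{sym}
\Psi_{k+3}(\ee^{\ii\pi}z)=\sigma_1\Psi_k(z)\sigma_1Q,\qquad\text{so that}\quad \sigma_1\Psi_1(z)=\Psi_1(\ee^{\ii\pi}z)G .
\end{equation}
\textup{(b)} Let $(q,p,n)$ be a holomorphic solution of \eqref{PII} and \eqref{qpn} on a domain. Then there are admissible data for which the problem is solvable on that domain, with $q_0=q$ and $\Psi=TN(I+O(z^{-2}))z^\Lambda\ee^{\Theta\sigma_3}$.
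\end{lemma}

\begin{proof}
Write $P=\Psi\ee^{-\Theta\sigma_3}z^{-\Lambda}$, and let $G_0$ be the value of $\Psi_1E^{-1}z^{-\sigma_3/6}$ at $0$. The cyclic condition implies that $EGE^{-1}$ commutes with $\sigma_3$, and then \eqref{sym} gives $\sigma_1G_0=G_0\ee^{\ii\pi\sigma_3/6}EGE^{-1}$. The second equation in \eqref{adm} reads $G=\ii(G^2-I)$. So, given the cyclic condition and \eqref{sym},
\begin{equation}\label{res}
G-G^{-1}=-\ii I\iff EGE^{-1}=\sigma_3\ee^{-\ii\pi\sigma_3/6}\iff \sigma_1G_0=G_0\sigma_3 .
\end{equation}
The last equality says that $\Psi_z\Psi^{-1}$ has residue $\sigma_1/6=-\theta\sigma_1$ at $0$.

(a) Uniqueness gives \eqref{sym}, and hence $m_1=\ii n\sigma_3-q_0\sigma_2$ for some $n$. The function $\Psi_t\Psi^{-1}=P_tP^{-1}+\frac{\ii z}2P\sigma_3P^{-1}$ is entire, so it equals $V$. The diagonal blocks of $P_t+\frac{\ii z}2P\sigma_3=VP$ at order $1/z$ give $n'=-q_0^2$. Next,
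\[
\Psi_z\Psi^{-1}=\Theta_zP\sigma_3P^{-1}+O(z^{-1})=zV-m_1'+\frac{\ii t}2\sigma_3+O(z^{-1}).
\]
Together with the residue at $0$, this identifies $\Psi_z\Psi^{-1}$ with $U$. Substituting $T^{-1}\Psi$ into the system \eqref{T} and comparing diagonal blocks at order $1/z$ gives $[q,p]=\Lambda$.

(b) By \eqref{T} and \eqref{N}, the gauge $TN$ reduces $U$ to $\Theta_z\sigma_3+\Lambda/z+O(z^{-3})$. This system has a unique formal solution $(I+O(z^{-2}))z^\Lambda\ee^{\Theta\sigma_3}$. Indeed, the recursion requires inverting $\operatorname{ad}\sigma_3$ on off-diagonal blocks and $j+\operatorname{ad}\Lambda$, $j\ge2$, on diagonal blocks. Now (F2) provides the $\Psi_k$. Their uniqueness gives \eqref{sym}, and their asymptotics give the triangular form of the Stokes matrices.

By compatibility, $\Psi_k^{-1}(\partial_t-V)\Psi_k$ does not depend on $z$. It equals
\[
\ee^{-\Theta\sigma_3}z^{-\Lambda}P^{-1}\Bigl(P_t+\frac{\ii z}2P\sigma_3-VP\Bigr)z^\Lambda\ee^{\Theta\sigma_3}.
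\]
The bracket is $O(z^{-1})$, and its diagonal blocks are $O(z^{-2})$ because $n'=-q^2$. So each block of the whole expression tends to $0$ along some ray of the sector, and the expression vanishes. Thus the $S_k$ do not depend on $t$. Finally, the residue $\sigma_1/6$ is nonresonant. The Frobenius method gives the condition at $0$ and the cyclic condition, and \eqref{res} gives admissibility.
\end{proof}

\subsection{Algebraic relations and an obstruction}\label{sec:alg}
The four blocks of $G-G^{-1}=-\ii I$ are
\begin{gather}
I+AB=Q(I+BA)Q,\qquad I+BC=Q(I+CB)Q,\label{R1}\\
A+C+ABC=-\ii Q-QBQ,\qquad A+C+CBA=-\ii Q^{-1}-Q^{-1}BQ^{-1}.\label{R2}
\end{gather}
Put $\wt C=QCQ^{-1}$ and $D=I+\wt CA$. Conjugating $G$ by $\sigma_1S_0$ replaces $(A,B,C)$ by $(\wt C,A,B)$. Therefore we also have
\begin{equation}\label{R3}
D=Q(I+A\wt C)Q,\qquad \wt C+DB=-\ii Q-QAQ .
\end{equation}

\begin{lemma}\label{lem:obs}
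If $A,B,C$ all preserve $W=\langle e_3\rangle$, or all preserve $W=\langle e_2,e_3\rangle$, then Riemann-Hilbert problem \ref{RHP} has no solution for any $t$.
\end{lemma}

\begin{proof}
Let $\Delta(z)$ be the principal minor of a solution corresponding to $\mathbb C^2\otimes W$. Each $S_k$ preserves this subspace and has determinant $1$ on it, so $\Delta$ has no jump on $\Gamma_k$. Let $\alpha=4/3$ in the first case and $\alpha=2/3$ in the second. Then $z^\alpha\Delta$ is holomorphic in $\mathbb C\setminus\{0\}$ and tends to $1$ at infinity. Every minor of $z^{\sigma_3/6}$ is $O(|z|^{-1/2})$ at $0$, and by the Cauchy-Binet formula so is $\Delta$. Hence $z^\alpha\Delta$ vanishes at $0$, contrary to Liouville's theorem.
\end{proof}

\section{Reference solutions}\label{sec:ref}

The regimes \eqref{asP}, \eqref{asM1}, \eqref{asM2} correspond, in this order, to
\[
(\eta,\chi)=(1,0),\quad(-1,-1/\sqrt2),\quad(-1,1/\sqrt2).
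\]
We treat them together and write
\[
t=\eta s,\qquad \tau=s^{3/2}\to+\infty,\qquad \kappa=\sqrt{6\chi^2+\eta},\qquad \rho=2\kappa/3 .
\]

\subsection{Construction and expansion}
We use \cite[Theorems 33.1 and 12.3]{Was}.

\smallskip
\noindent\textbf{(F3)} \emph{Let $\mathcal F(\varepsilon,y)$ be holomorphic near $(0,y_0)$, with $\mathcal F=0$ and $\partial_y\mathcal F$ invertible at that point. Then $\xi^{-1}\dd y/\dd\xi=\mathcal F(1/\xi,y)$ has a unique formal solution $y_0+y_1/\xi+\dots$, and a true solution with this expansion in a sector around the positive axis. If a matrix $\mathcal A(\xi)$ has such an expansion, and $\mathcal A(\infty)$ has simple eigenvalues $\alpha_j$ with eigenvectors $u_j$, then $\xi^{-1}\dd y/\dd\xi=\mathcal Ay$ has solutions $\ee^{\alpha_j\xi^2/2+O(\xi)}(u_j+o(1))$.}

\begin{proposition}\label{prop:ref}
In each regime, \eqref{CP} has a solution, holomorphic near the ray of large $s$, with the stated asymptotics and the following properties. One can take $\cO=d\,\wt\cO$ in \eqref{O}, where $\wt\cO^{\pm1}$ are bounded and
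\begin{equation}\label{d}
d=\diag(d_1,d_2,1),\qquad \log|d_j|=(3-j)\eta\rho\tau+o(\tau).
\end{equation}
There is a matrix $n$ such that \eqref{qpn} holds. With the notation $\wh K=d^{-1}Kd$,
\begin{equation}\label{size}
\wh q=\sqrt s\,(\chi I+o(1)),\qquad \wh p=o(s),\qquad \|\wh n\|\le\ee^{o(\tau)} .
\end{equation}
\end{proposition}

\begin{proof}
\emph{Existence.} Put $x_k=\chi s^{1/2}+s^{-1/4}w_k$, $x_k'=s^{1/4}v_k$ and $\varepsilon=1/\xi=s^{-3/4}$. System \eqref{CP} becomes
\begin{equation}\label{wv}
\frac3{4\xi}\frac{\dd w_k}{\dd\xi}=\eta v_k-\frac{\chi\varepsilon}2+\frac{\varepsilon^2w_k}4,\qquad
\frac3{4\xi}\frac{\dd v_k}{\dd\xi}=\eta g_k-\frac{\varepsilon^2v_k}4,
\end{equation}
where
\[
g_k=\kappa^2w_k+\varepsilon(6\chi w_k^2+\theta)+2\varepsilon^2w_k^3-\frac29\sum_{j\ne k}(w_k-w_j)^{-3}.
\]
At $\varepsilon=0$ there is the equilibrium $w=(0,\zeta_0,-\zeta_0)$, $v=0$, with $\zeta_0=\ii/\sqrt{2\kappa}$. There $\partial g/\partial w$ is $\kappa^2I$ plus a graph Laplacian with positive weights $\frac23(w_j-w_k)^{-4}$. Hence the Jacobian of \eqref{wv} is invertible. At the equilibrium we also have
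\begin{equation}\label{F0}
s^{-1/2}F=\kappa F_0,\qquad F_0=\frac16\begin{pmatrix}8&-4&-4\\-4&5&-1\\-4&-1&5\end{pmatrix}.
\end{equation}
The eigenvectors of $F_0$ are $(2,-1,-1)$, $(0,1,-1)$ and $\one$, with eigenvalues $2,1,0$.

To impose the resonance condition, consider the row vector
\[
h=s^{-1/2}\,\one\,(Y^2-X^4-tX^2-2\theta X)\,(I-\one^T\one/3),
\]
whose entries sum to $0$. Scalar terms in the middle factor drop out, so $h$ is holomorphic in $(w,v,\varepsilon)$ near the equilibrium. By \eqref{H}, $(s^{1/2}h)'=s^{1/2}hF$ along all solutions. This is an identity in $(w,v,\varepsilon)$, and at the equilibrium it gives $hF_0=0$, so $h=0$ there. Up to a multiple of $\one$, the derivative of $h$ in a direction $\dot v$ has entries $-\frac13\sum_{j\ne k}(\dot v_j+\dot v_k)/(w_j-w_k)$. For $\dot v=\one$ and $\dot v=(0,1,-1)$ we get nonzero multiples of $(0,1,-1)$ and $(2,-1,-1)$.

Thus $h=0$ is a smooth invariant manifold, on which two of the $v_k$ are holomorphic functions of the other variables. The Jacobian of the restricted system is a restriction of an invertible map. By (F3), there is a solution with $h=0$ that tends to the equilibrium and has an expansion in powers of $\varepsilon$.

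\emph{Coefficients.} Write $w_1=\mu+\delta$ and $w_{2,3}=\mu\pm\zeta$. System \eqref{wv} is invariant under $(w,v,\varepsilon)\mapsto-(w,v,\varepsilon)$ combined with the exchange of particles $2$ and $3$. Since the formal solution is unique, the series $\mu=\sum\mu_j\varepsilon^j$ and $\delta=\sum\delta_j\varepsilon^j$ are odd, and $\zeta$ is even. By \eqref{wv}, $g_k=O(\varepsilon^3)$, and $g_k=O(\varepsilon^4)$ if $\chi=0$. The interaction term in $g_1$ is $\frac43\delta\zeta^{-4}+O(\delta^3)$, and the interaction cancels in $g_1+g_2+g_3$. At order $\varepsilon$ these two expressions give
\[
\kappa^2\Bigl(\mu_1+\frac{19}3\delta_1\Bigr)=\frac16,\qquad \kappa^2(3\mu_1+\delta_1)=\frac12+\frac{6\chi}\kappa .
\]
In the three regimes, $(\mu_1+\delta_1,\mu_1)$ is therefore $(\frac16,\frac16)$, $(-\frac{13}{36},-\frac49)$ and $(\frac{19}{36},\frac{11}{18})$. For $\chi=0$, order $\varepsilon^3$ gives $\mu_3+\frac{19}3\delta_3=0$ and $3\mu_3+\delta_3=-12\mu_1\zeta_0^2=1$, so $\mu_3+\delta_3=\frac8{27}$. Together with parity, this proves \eqref{asP}--\eqref{asM2}, including the error terms.

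\emph{The matrices.} The equation $\cO'=\cO F$ has the constant row solution $\one$, which we take as the third row. It preserves the rows with sum $0$. By (F3) and \eqref{F0}, two such solutions are $d_1((2,-1,-1)+o(1))$ and $d_2((0,1,-1)+o(1))$, with $d_j$ as in \eqref{d}. We take them as the first two rows. Then $[q,p]=\Lambda$, the equation $h=0$ means $H_{31}=H_{32}=0$, and $\wh q,\wh p$ satisfy \eqref{size}.

The equation $n+[\Lambda,n]=H$ determines all entries of $n$ except $n_{31}$ and $n_{32}$. By \eqref{H} they satisfy $n'=-q^2$, and the corresponding entries of $\wh n$ grow at most like a power of $s$. For $j=1,2$ we have $|(q^2)_{3j}|\le\ee^{-(3-j)\eta\rho\tau+o(\tau)}$. Define $n_{3j}$ by integrating $-(q^2)_{3j}$, from infinity if $\eta=1$ and from a fixed point if $\eta=-1$. Then $n_{3j}$ obeys the same bound, which completes \eqref{size}.
\end{proof}

Lemma \ref{lem:RH}(b) attaches to this solution admissible data $A^\circ,B^\circ,C^\circ$ and functions $\Psi_k^\circ$. Multiplying $d_1,d_2$ by nonzero constants conjugates the data by a diagonal matrix. So, once we know that $b_{12}^\circ b_{23}^\circ\ne0$, we may assume that
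\begin{equation}\label{norm}
b^\circ_{12}=b^\circ_{23}=1 .
\end{equation}

\subsection{The main estimate}
Let $z=\sqrt s\,\lambda$, and define the odd function
\[
\varphi(\lambda)=\frac{\ii}2\Bigl(\frac{\lambda^3}3+\lambda\Bigr)\quad\text{if }\eta=1,\qquad
\varphi(\lambda)=\frac{\ii}6(\lambda^2-2)^{3/2}\quad\text{if }\eta=-1 .
\]
In the second case the cut is $[-\sqrt2,\sqrt2]$. In both cases $\Theta=\tau(\varphi+O(1/\lambda))$ at infinity.

The set $\Sigma=\{\operatorname{Im}\varphi=0\}$ is a tree. Its edges are two segments $[0,\pm\lambda_*]$ and six arcs $\gamma_k=-\gamma_{k+3}$ asymptotic to the rays $\Gamma_k$. Orient all edges away from $0$, and put $\nu=2\varphi_+/\rho$, where $+$ denotes the left side. The function $\nu$ is monotone on each edge, with the following values.
\begin{center}
\begin{tabular}{c|c|l}
&segment $[0,\lambda_*]$&arcs\\ \hline
$\eta=1$&$\lambda_*=\ii$, $\nu$ from $0$ to $-1$&$\gamma_1,\gamma_3$ start at $\ii$, $\nu$ from $-1$ to $-\infty$\\
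&&$\gamma_2$ starts at $\ii$, $\nu$ from $-1$ to $+\infty$\\ \hline
$\eta=-1$&$\lambda_*=\sqrt2$, $\nu$ from $1$ to $0$,&$\gamma_0$ starts at $\sqrt2$, $\nu$ from $0$ to $+\infty$\\
&and $\varphi_-=-\varphi_+$&$\gamma_1$ starts at $\sqrt2$, $\nu$ from $0$ to $-\infty$\\
&&$\gamma_2$ starts at $0$, $\nu$ from $1$ to $+\infty$
\end{tabular}
\end{center}
Let $\Omega_k$ be the component of $\mathbb C\setminus\Sigma$ between $\gamma_{k-1}$ and $\gamma_k$. It is mapped by $\varphi$ conformally onto the upper or lower half-plane. For $\eta=1$ this holds because the critical values of $\varphi$ are real. For $\eta=-1$, the $\Omega_k$ are sectors of angle $\pi/3$ in the variable $(\lambda^2-2)^{1/2}$.

\begin{lemma}\label{lem:est}
For every $r>0$, uniformly for $\lambda\in\overline{\Omega_k}$ with $|\lambda|\ge r$,
\[
\Bigl\|\Bigl(\wh\Psi^\circ_k(\sqrt s\,\lambda)\,\ee^{-\tau\varphi(\lambda)\sigma_3}\Bigr)^{\pm1}\Bigr\|\le(1+|\lambda|)\,\ee^{o(\tau)} .
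\]
\end{lemma}

\begin{proof}
Join the given point to infinity in $\Omega_k$ by the path $\mathcal C$ on which $\operatorname{Re}\varphi$ is constant. For $c\in\mathbb C^6\setminus\{0\}$, the norm $|\ee^{\tau\varphi\sigma_3}c|$ is constant on $\mathcal C$. We must compare it, from both sides and uniformly in $c$, with the norm of $\psi=\wh\Psi_k^\circ c$ at the starting point.

The image $\varphi(\mathcal C)$ is a vertical half-line leading away from $\mathbb R$, so the distance from $\varphi$ to any real number increases along $\mathcal C$. In particular, $\mathcal C$ stays uniformly away from $\lambda=0$. Fix a large number $\ell$ and put $L=\tau(1+\|\wh n\|)=\ee^{o(\tau)}$. Split $\mathcal C$ at $|\varphi|=\ell^3$ and $|\varphi|=L^3$ into three parts, some possibly empty. Using $\varphi\sim\ii\lambda^3/6$ as the variable, we find, with absolute constants,
\[
\int_{|\varphi|\ge L^3}\frac{|\dd\lambda|}{|\lambda|^2}=O(1/L),\qquad
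\int_{|\varphi|\ge\ell^3}\frac{|\dd\lambda|}{|\lambda|^2}=O(1/\ell),\qquad
\int_{\ell^3\le|\varphi|\le L^3}\frac{|\dd\lambda|}{|\lambda|}=O(\log L).
\]
On $\mathcal C$ the matrix $\varphi'\sigma_3\,\dd\lambda$ is skew-Hermitian, so it does not affect norms. Below, $T$ and $N$ are built from $\wh q,\wh p,\wh n$.

\emph{Outer part.} By Lemma \ref{lem:T} and \eqref{N}, the gauge $TN$ leaves a remainder $O(L\lambda^{-3})$ in the $\lambda$-equation. Conjugation by $\lambda^\Lambda$ multiplies it by at most $|\lambda|$. So $y=\lambda^{-\Lambda}N^{-1}T^{-1}\psi$ satisfies
\[
\dd y/\dd\lambda=\bigl(\tau\varphi'\sigma_3+O(L\lambda^{-2})\bigr)y .
\]
By Lemma \ref{lem:RH}(b), $y=(I+o(1))s^{\Lambda/2}\ee^{\tau\varphi\sigma_3}c$ as $\lambda\to\infty$ with $t$ fixed. Gronwall's inequality shows that the ratio $|\psi|/|\ee^{\tau\varphi\sigma_3}c|$ and its inverse are $O(|z|^{2/3})$ on this part. At $|\varphi|=L^3$ this bound is $\ee^{o(\tau)}$.

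\emph{Middle part.} The vector $y=T^{-1}\psi$ satisfies
\[
\dd y/\dd\lambda=\bigl(\tau\varphi'\sigma_3+O(\lambda^{-1})+O(\tau\lambda^{-2})\bigr)y .
\]
Hence $\log|\psi|$ changes by $O(\log L+\tau/\ell)$.

\emph{Inner part.} Its length is bounded by a constant $C_\ell$. Indeed, $|\dd\lambda|=|\dd\varphi|/|\varphi'|$, and $1/\varphi'=O(|\varphi-\varphi(\lambda_0)|^{-1/2})$ near a vertex $\lambda_0$ of $\Sigma$. By \eqref{size},
\[
\dd\psi/\dd\lambda=\tau(U_\infty+o(1))\psi,\qquad
U_\infty=\ii\Bigl(\frac{\lambda^2+\eta}2+\chi^2\Bigr)\sigma_3+\chi\lambda\sigma_1,\qquad U_\infty^2=\varphi'^2I .
\]
For a fixed $\delta>0$ consider the energy $\mathcal E=|U_\infty\psi|^2+(|\varphi'|^2+\delta^2)|\psi|^2$, which is comparable to $|\psi|^2$. Let a dot denote differentiation in arc length. Since $\dot\lambda^2\varphi'^2=-|\varphi'|^2$, the terms containing $\tau|\varphi'|^2$ cancel in $\dot{\mathcal E}$. What remains is
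\[
|\dot{\mathcal E}|=\bigl|2\tau\delta^2\operatorname{Re}\langle\psi,\dot\lambda U_\infty\psi\rangle+o(\tau)|\psi|^2\bigr|\le(\delta\tau+o(\tau))\,\mathcal E .
\]
So $\log|\psi|$ changes by at most $C_\ell\delta\tau+o(\tau)$.

The total logarithmic loss is at most $\log(1+|\lambda|)+(O(1/\ell)+C_\ell\delta+o(1))\tau$. Choosing first $\ell$ large and then $\delta$ small proves the lemma.
\end{proof}

\subsection{Degrees}
For a constant $3\times3$ matrix $K$ put
\[
\deg K=\max\{\eta(i-j):K_{ij}\ne0\},\qquad \deg0=-\infty .
\]
Then $\deg KK'\le\deg K+\deg K'$, and by \eqref{d}, $\|\wh K\|=\ee^{(\rho\deg K+o(1))\tau}$.

Now let $K$ be a constant $6\times6$ matrix with blocks $K_{ab}$, and let $\lambda$ lie on a closed edge of $\Sigma$. Put $K[\lambda]=\ee^{\tau\varphi_-\sigma_3}\wh K\ee^{-\tau\varphi_+\sigma_3}$. Uniformly in $\lambda$ we have $\|K[\lambda]\|=\ee^{(\rho\deg_\lambda K+o(1))\tau}$, where
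\begin{equation}\label{deg}
\deg_\lambda K=\begin{cases}
\max(\deg K_{11},\ \deg K_{22},\ \deg K_{12}+\nu,\ \deg K_{21}-\nu)&\text{if }\varphi_-=\varphi_+,\\
\max(\deg K_{11}-\nu,\ \deg K_{22}+\nu,\ \deg K_{12},\ \deg K_{21})&\text{if }\varphi_-=-\varphi_+ .
\end{cases}
\end{equation}
An edge with $\Omega_j$ on its right and $\Omega_k$ on its left carries the jump $J=S_j\cdots S_{k-1}$, so that $\Psi_k=\Psi_jJ$. Thus $J=S_k$ on $\gamma_k$, $J=S_1S_2S_3$ on $[0,\ii]$, and $J=S_0S_1$ on $[0,\sqrt2]$. For the reference data,
\[
J^\circ[\lambda]=(\wh\Psi_j^\circ\ee^{-\tau\varphi_-\sigma_3})^{-1}\,\wh\Psi_k^\circ\ee^{-\tau\varphi_+\sigma_3}.
\]
Lemma \ref{lem:est} and the continuity of $\deg_\lambda$ at $\lambda=0$ therefore give
\begin{equation}\label{tame}
\deg_\lambda J^\circ\le0\qquad\text{on every closed edge.}
\end{equation}

\subsection{Small norm theorem and comparison of solutions}
The last fact we quote is the small norm theorem \cite[Chapter 8]{FIKN}.

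\smallskip
\noindent\textbf{(F4)} \emph{A regular problem on a fixed contour, whose jump differs from $I$ by a sufficiently small $\epsilon$ in $L^1\cap L^\infty$, has a solution $I+R_1/\lambda+O(\lambda^{-2})$ with $R_1=O(\epsilon)$.}

\begin{proposition}\label{prop:cmp}
Suppose that admissible data satisfy
\begin{equation}\label{close}
\deg_\lambda(J-J^\circ)\le-1
\end{equation}
on $[0,\lambda_*]$ and on three consecutive arcs $\gamma_k$. Then Riemann-Hilbert problem \ref{RHP} is solvable for all large $s$. The eigenvalues of $q_0$ solve \eqref{CP}, and they differ from the reference solution by $O(\sqrt s\,\ee^{-\rho\tau/2})$.
\end{proposition}

\begin{proof}
By the symmetry $\lambda\mapsto-\lambda$, \eqref{close} holds on all edges. Call a matrix \emph{tame} if its norm is at most $\ee^{o(\tau)}$, and \emph{small} if its norm is at most $\ee^{-\rho\tau+o(\tau)}$. On the edges issuing from $0$, the matrices $J[0]$ and $J^\circ[0]$ are tame and their difference is small. Their inverses are tame too, since their determinants are $1$.

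We first match the monodromies at $0$. Fix a region $\Omega_j$ adjacent to $0$, and let $M=\ee^{-2\pi\ii/3}S_j\cdots S_{j+5}$. Up to the scalar factor, this is the product of the jumps around $0$. Both $M$ and $M^\circ$ satisfy $M^2-M+I=0$, that is, $(2M-I)^2=-3I$. Hence the matrix
\[
\Pi_j=(M+M^\circ-I)(2M^\circ-I)^{-1}=I-\tfrac13(M-M^\circ)(2M^\circ-I)
\]
satisfies $M\Pi_j=\Pi_jM^\circ$. Carry it to the other regions adjacent to $0$ by the rule $\Pi\mapsto J^{-1}\Pi J^\circ$ across each edge. After a full turn we return to $\Pi_j$. In each of these regions, with $\varphi(0)$ taken as the limit from $\Omega_k$, the matrix
\[
\ee^{\tau\varphi(0)\sigma_3}(\wh\Pi_k-I)\ee^{-\tau\varphi(0)\sigma_3}
\]
is small. In particular, the constant $\det\Pi_k$ equals $1$. Choose $r<1$ so that $|\varphi-\varphi(0)|\le\rho/8$ for $|\lambda|\le r$ in each of these regions.

We look for the solution in the form
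\begin{equation}\label{R}
\wh\Psi_k=R\,\wh\Psi_k^\circ\quad\text{in }\Omega_k\cap\{|\lambda|>r\},\qquad
\wh\Psi_k=R\,\wh\Psi_k^\circ\,\wh\Pi_k^{-1}\quad\text{in }\Omega_k\cap\{|\lambda|<r\}.
\end{equation}
Here $R$ should be holomorphic in the disc, tend to $I$ at infinity, and have the jumps
\[
I+\wh\Psi_j^\circ(\wh J-\wh J^\circ)(\wh\Psi_k^\circ)^{-1}\quad\text{on }\Sigma\cap\{|\lambda|>r\},\qquad
I+\wh\Psi_k^\circ(\wh\Pi_k-I)(\wh\Psi_k^\circ)^{-1}\quad\text{on }|\lambda|=r .
\]
This is a regular problem. By Lemma \ref{lem:est} and \eqref{close}, its jumps are $I+O(\ee^{-\rho\tau/2})$ in $L^1\cap L^\infty$. On the unbounded arcs we use here that $\deg_\lambda(J-J^\circ)$ decreases linearly with the variation of $\nu$. So $R$ exists by (F4), and $R_1=O(\ee^{-\rho\tau/2})$.

The functions $\Psi_k$ defined by \eqref{R} satisfy $\Psi_k=\Psi_jJ$ on every edge. Hence they continue to the universal cover, with $\Psi_{k+1}=\Psi_kS_k$. They have the required behavior at infinity, since $\ee^{\Theta\sigma_3}S_k\ee^{-\Theta\sigma_3}$ tends to $I$ exponentially between $\gamma_k$ and $\Gamma_k$. The condition at $0$ says that $\Psi_jz^{-\mathcal L}$ is holomorphic, where $\mathcal L=\ii(2M-I)/(6\sqrt3)$. It holds for $\Psi_j^\circ$, and $\mathcal L\Pi_j=\Pi_j\mathcal L^\circ$, so it holds for $\Psi_j$.

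Finally, $\wh q_0=\wh q+O(\sqrt s\,\|R_1\|)$, and so $\cO^{-1}q_0\cO=X+O(\sqrt s\,\ee^{-\rho\tau/2})$. The entries of $X$ are separated by distances of order $s^{-1/4}$. By Gershgorin's theorem, the eigenvalues of $q_0$ are simple and obey the stated bound. They solve \eqref{CP} by (F1), Lemma \ref{lem:RH}(a) and Section \ref{sec:part}.
\end{proof}

\section{Asymptotics as \texorpdfstring{$t\to\infty$}{t to infinity}}\label{sec:plus}

Here $\eta=1$, and the shape \eqref{shP} means $\deg A,\deg C\le1$ and $\deg B\le-1$. The reference data have this shape, by \eqref{tame} at the point $\lambda=\ii$ of $\gamma_1,\gamma_2,\gamma_3$.

For any admissible data of this shape, the diagonals of $AB$ and $BA$ are $(0,u_1,u_2)$ and $(u_1,u_2,0)$, where $u_j=a_{j+1,j}b_{j,j+1}$. The same holds with $C$ in place of $A$. The diagonal entries of \eqref{R1} therefore give
\[
a_{j+1,j}\,b_{j,j+1}=\omega^{-2j}-1,\qquad c_{j+1,j}\,b_{j,j+1}=\omega^{2j}-1,\qquad j=1,2 .
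\]
These numbers are nonzero, so we may assume \eqref{norm}. For the data of Theorem \ref{main}(3) it follows that
\[
\deg(A-A^\circ)\le0,\qquad \deg(C-C^\circ)\le0,\qquad \deg(B-B^\circ)\le-2 .
\]
By \eqref{deg}, this gives \eqref{close} on $\gamma_1,\gamma_2,\gamma_3$. On $[0,\ii]$ we have $|\nu|\le1$ and, by \eqref{R2},
\[
J=\begin{pmatrix}I+AB&-\ii Q-QBQ\\B&I+BC\end{pmatrix}.
\]
The diagonal blocks of $J-J^\circ$ have degree at most $-1$, and the other two have degree at most $-2$. So \eqref{close} holds here as well. Propositions \ref{prop:ref} and \ref{prop:cmp} now prove Theorem \ref{main}(3). \qed

\section{Asymptotics as \texorpdfstring{$t\to-\infty$}{t to -infinity}}\label{sec:minus}

\subsection{Leading entries of the Stokes matrices}
Here $\eta=-1$, and the shape \eqref{shM} means $\deg A,\deg C\le0$ and $\deg B\le1$. For either sign of $\chi$ the reference data have this shape, by \eqref{tame} at the starting points of $\gamma_0,\gamma_1,\gamma_2$. If $b^\circ_{23}$ or $b^\circ_{12}$ vanished, the reference data would preserve $\langle e_3\rangle$ or $\langle e_2,e_3\rangle$. Lemma \ref{lem:obs} excludes this, so we may assume \eqref{norm}.

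Take any admissible data of this shape with $b_{12}=b_{23}=1$. The superdiagonal of the first equation in \eqref{R1}, and the diagonals of the two equations \eqref{R3}, give
\[
a_{jj}=Q_{jj}Q_{j+1,j+1}\,a_{j+1,j+1},\qquad a_{jj}c_{jj}=-1,\qquad
D_{j,j-1}=-c_{jj}-\ii Q_{jj}-\omega^2a_{jj}.
\]
Thus $D$ is strictly lower triangular, and $a_{33}$ determines the diagonals of $A,C$ and the subdiagonal of $D$. If $a_{33}=a_{33}^\circ$, we obtain
\[
\deg(A-A^\circ)\le-1,\quad\deg(C-C^\circ)\le-1,\quad \deg(B-B^\circ)\le0,\quad \deg(D-D^\circ)\le-2 .
\]
By \eqref{deg}, this gives \eqref{close} on $\gamma_0,\gamma_1,\gamma_2$. It also gives \eqref{close} on $[0,\sqrt2]$, where $0\le\nu\le1$ and
\[
J=S_0S_1=\begin{pmatrix}I&A\\ \wt C&D\end{pmatrix}.
\]
By Propositions \ref{prop:ref} and \ref{prop:cmp}, it only remains to find $a_{33}^\circ$.

\subsection{The value of \texorpdfstring{$a_{33}$}{a33}}

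\begin{lemma}
We have $a_{33}^\circ=\ii$ if $\chi<0$, and $a_{33}^\circ=\ee^{-5\pi\ii/6}$ if $\chi>0$.
\end{lemma}

\begin{proof}
We omit the superscript $\circ$. Let $c=(0,e_3)^T\in\mathbb C^6$ and $\psi=\Psi_2c=\Psi_3c$. Since $Ae_3=a_{33}e_3$ and $De_3=0$, we also have $\psi=\Psi_0S_0S_1c=a_{33}\Psi_0\sigma_1c$. By \eqref{sym} with $k=0$,
\begin{equation}\label{psisym}
\sigma_1\psi(z)=-\frac{a_{33}}\omega\,\psi(\ee^{\ii\pi}z).
\end{equation}
Hence $\Psi_1^{-1}\psi$ is an eigenvector of $G$ with eigenvalue $-a_{33}/\omega$. By \eqref{res}, there is a sign $\varsigma=\pm1$ such that
\[
a_{33}=-\varsigma\omega\,\ee^{-\ii\pi\varsigma/6},\qquad z^{-\varsigma/6}\psi\ \text{ is entire},\qquad
z^{-\varsigma/6}\psi\big|_{z=0}=(u,\varsigma u)^T\ne0 .
\]
So $a_{33}=\ii$ if $\varsigma=-1$, and $a_{33}=\ee^{-5\pi\ii/6}$ if $\varsigma=1$. We must show that $\varsigma\chi>0$.

Suppose that $\varsigma\chi<0$. The equation $\psi_t=V\psi$ at $z=0$ reads $u'=\varsigma qu$. Therefore $y=\cO^{-1}u$ satisfies
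\[
\frac{\dd y}{\dd s}=(F-\varsigma X)y=\sqrt s\,\bigl(\kappa F_0-\varsigma\chi+o(1)\bigr)y .
\]
Since $F_0$ is positive semidefinite, $|y|$ increases for large $s$.

On the other hand, $d^{-1}\psi=\wh\Psi_2c=\wh\Psi_3c$. The upper half of a small circle $|\lambda|=r$ lies in $\overline{\Omega_2}\cup\overline{\Omega_3}$, and $\operatorname{Re}\varphi\ge\rho/4$ on it. There Lemma \ref{lem:est} gives $|d^{-1}\psi|\le\ee^{-\rho\tau/4+o(\tau)}$. By \eqref{psisym}, the same bound holds on the lower half. The maximum principle for $z^{-\varsigma/6}d^{-1}\psi$ shows that $d^{-1}u\to0$. Hence $y=\wt\cO^{-1}d^{-1}u\to0$, a contradiction.
\end{proof}

This proves part (2) and completes the proof of Theorem \ref{main}.

\appendix
\section{Admissible data with no solution}\label{app}

This example is not used in the proof. Let
\[
A=\ii\begin{pmatrix}\omega&0&0\\0&\bar\omega&0\\0&0&1\end{pmatrix},\qquad
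B=\ii\begin{pmatrix}\bar\omega&\sqrt3&0\\0&\omega&0\\0&0&1\end{pmatrix},\qquad C=B^T .
\]
In terms of the matrix units $e_{jk}$,
\[
I+AB=-\sqrt3\,\omega\,e_{12},\qquad I+BA=-\sqrt3\,\bar\omega\,e_{12},
\]
\[
I+BC=\omega^2(I+CB)=(\omega^2-1)(e_{11}-e_{22})-\sqrt3\,\omega\,(e_{12}+e_{21}).
\]
These formulae and $\omega+\bar\omega=1$ give \eqref{R1} and \eqref{R2}, that is, $G-G^{-1}=-\ii I$. So $G$ is diagonalizable, with eigenvalues among $\ee^{-\ii\pi/6}$ and $\ee^{-5\pi\ii/6}$. Since
\[
\operatorname{tr}G=-3\ii+\operatorname{tr}B(Q^{-1}-Q)=-3\ii,
\]
both have multiplicity $3$. Hence $G^2$ is conjugate to $\ee^{-\ii\pi\sigma_3/3}$, and the data are admissible for a suitable $E$. But $A,B,C$ preserve $\langle e_3\rangle$. By Lemma \ref{lem:obs}, Riemann-Hilbert problem \ref{RHP} has no solution for any $t$.

\end{document}
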